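# The cost of normalizing a nonnegative factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized nonnegative model (NNM) explains a table of rating probabilities by writing every user as a mixture of stereotypes. Stark [1] showed that an exact nonnegative factorization whose factors have full rank can be rescaled into an NNM of the same dimension. We study how far this statement extends. For tables of rank $\rho\ge3$ and nonnegative rank at most $r$, put $\kappa=\min\{\rho,\,r-\rho+1\}$. We prove that the worst-case dimension of the smallest exact NNM lies between $r^{c\sqrt\kappa}$ and $(10r)^\kappa$, where $c>0$ is an absolute constant. Hence normalization has polynomial worst-case cost precisely when $\kappa$ is bounded.

The main step is an explicit example. For every $a$ and all sufficiently large $I$, there is a table with $I$ like/dislike items, rank $O(a^2)$ and nonnegative rank at most $2I$ that needs more than $I^a$ stereotypes, even if every entry may be off by $I^{-1/5}$. For fixed $k=r-\rho$ we show that the worst case is $\Theta(r^{k+1})$. We determine it exactly for $k=1$ when $r\ge4$, and for $k=2$ when $r\ge7$ is odd.

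## 1 Introduction

A recommender system is easier to inspect if its parameters have a meaning. Nonnegative matrix factorization (NMF) builds users from additive parts, but a part need not behave like a person: its rating probabilities may add up to different totals on different items. Normalized nonnegative models [1, 2] remove this defect. Each of their parts is a *stereotype*, a hypothetical user with a proper rating distribution for every item.

How many additional parts does this interpretability cost? Lemma 2 of [1] says that it costs nothing if the factorization is exact and the rank of both factors equals the inner dimension. As noted in [1], these assumptions prevent the lemma from giving a general equivalence between NMF and NNMs.

Some assumption is needed. The table of all $2^I$ deterministic users of $I$ like/dislike items has only $2I$ columns, but it requires $2^I$ stereotypes [3]. However, that table has rank $I+1$, whereas recommendation rests on the premise that the rank is small. One may therefore hope that an NMF with $r$ parts of a table of rank $\rho$ can be turned into an NNM of dimension $f(\rho)\cdot r$, or at least $f(\rho)\cdot r^{O(1)}$.

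We show that no such bound holds. At each fixed rank the cost is polynomial, but the degree of the polynomial must grow with the rank. This remains true if a polynomially small error is allowed (section 4). The difficulty is that the lower bound has to exceed any given power of the number of columns, so no lower bound on nonnegative rank can supply it.

We also quantify how the lemma degrades when the nonnegative rank is slightly larger than the rank: each unit of difference costs one more factor of order $r$ (section 3). Together, these results identify when normalization has polynomial cost (Theorem 1). In section 5 we show that our example has the largest possible exponent, up to a constant factor, among like/dislike tables of the same quantum dimension.

### Notation

We write $[n]=\{1,\dots,n\}$. The numbers of users, items and possible ratings are $U$, $I$ and $Z$. Items with $Z=2$ are called *binary*, and their ratings are *like* and *dislike*. The nonnegative rank $\operatorname{rank}_+P$ is the least $r$ such that $P=A^TB$ for nonnegative matrices $A,B$ with $r$ rows. For real $\tau$ we put $\tau_+=\max\{\tau,0\}$ and $\chi(\tau)=\exp(2\pi\sqrt{-1}\,\tau)$, and $\|\tau\|$ is the distance from $\tau$ to the nearest integer.

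## 2 Normalized nonnegative models

A *profile* is a vector $\vec s\in\mathbb R_+^{IZ}$ with $\sum_z s_{iz}=1$ for every item $i$. A *table* is a matrix $P\in\mathbb R_+^{U\times IZ}$ whose rows $P_u$ are profiles. The entry $P_{u,iz}$ is the probability that user $u$ gives item $i$ the rating $z$.

An NNM of dimension $D$ for $P$ consists of probability vectors $\vec p_u\in\mathbb R^D_+$ and vectors $\vec E_{iz}\in\mathbb R^D_+$ such that
$$
\sum_z\vec E_{iz}=(1,\dots,1)^T,\qquad \vec p_u^{\,T}\vec E_{iz}=P_{u,iz}.
$$
The $j$-th coordinates of the vectors $\vec E_{iz}$ form a profile, the $j$-th stereotype. Thus an NNM amounts to $D$ profiles whose convex hull contains all rows of $P$. Let $D(P)$ be the least possible dimension. This is the value of the problem *MinDim* of [1], and
$$
\operatorname{rank}P\le\operatorname{rank}_+P\le D(P).
$$
The affine hull of the rows misses the origin, so its dimension is $\operatorname{rank}P-1$.

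We measure the cost of normalization by
$$
F(r,\rho)=\sup\{D(P):\ \operatorname{rank}P=\rho,\ \operatorname{rank}_+P\le r\},
$$
where $U$, $I$ and $Z$ are unrestricted. Lemma 2 of [1] gives $F(r,r)=r$.

**Theorem 1.** *There is an absolute constant $c>0$ such that for all $3\le\rho\le r$,*
$$
r^{c\sqrt\kappa}\le F(r,\rho)\le(10r)^\kappa,\qquad \kappa=\min\{\rho,\ r-\rho+1\}.
$$
*The lower bound already holds for tables with binary items.*

In particular, for any choice of ranks $3\le\rho(r)\le r$, the function $F(r,\rho(r))$ is bounded by a polynomial in $r$ if and only if $\kappa$ stays bounded. The next two sections treat the two ways in which $\kappa$ can be small. Appendix C derives Theorem 1 from them.

## 3 Tables of almost full rank

**Theorem 2.** *For $0\le k<r$,*
$$
\left\lfloor \frac r{k+1}\right\rfloor^{k+1}\le F(r,r-k)\le r^{k+1}.
$$
*Moreover, $F(r,r-1)=\lfloor r^2/4\rfloor$ for $r\ge4$, and $F(r,r-2)=(r^3-r)/24$ for odd $r\ge7$.*

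*Upper bounds.* We count vertices, in the manner of Gillis and Glineur [4]. Let $P$ have rank $r-k$, and let $P=A^TB$ be a smallest NMF, of inner dimension $r'\le r$. Let $Q$ be the intersection of $\mathbb R_+^{r'}$ with the affine hull of the columns of $A$.

For every $\vec a\in Q$, the vector $\vec a^{\,T}B$ is a profile. No row of $B$ vanishes, so $Q$ is bounded. Therefore the vertices of $Q$ provide the stereotypes of an NNM for $P$.

The polytope $Q$ has at most $r$ facets and dimension $d\ge r-k-1$. A vertex is determined by its support, which is nonempty and has at most $r'-d\le k+1$ elements. Hence there are at most $r^{k+1}$ vertices.

By the upper bound theorem [5], a $d$-polytope with at most $r$ facets has at most
$$
\binom{r-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{r-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}
$$
vertices. This equals $r$ for $d=r-1$, equals $\lfloor r^2/4\rfloor$ for $d=r-2$, and equals $(r^3-r)/24$ for $d=r-3$ with $r$ odd. Taking the maximum over the admissible $d$ gives the two remaining upper bounds.

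*Product tables.* Write $r=r_1+\dots+r_{k+1}$ with positive integers that are as equal as possible. The users are the tuples $u\in[r_1]\times\dots\times[r_{k+1}]$. For each $j$ and each $v\in[r_j]$ there is a binary item, which $u$ likes if $u_j=v$ and dislikes otherwise.

Every column is a sum of some of the $r$ indicator functions of the events $u_j=v$. So the nonnegative rank is at most $r$, and the rank is $1+\sum_j(r_j-1)=r-k$. The rows are distinct extreme points of the set of profiles, so each of them must be a stereotype. Hence $D(P)=\prod_jr_j$. This proves the general lower bound and settles $k=1$.

*A better table for $k=2$.* Product tables give only about $r^3/27$. Let $r\ge7$ be odd, and let $g_1,\dots,g_r$ be the vertices of a regular polygon on the unit circle. The users are the triangles on these vertices that contain the origin. Their number is
$$
\binom r3-r\binom{(r-1)/2}2=\frac{r^3-r}{24}.
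$$
Let $\vec a_u\in\mathbb R^r_+$ hold the barycentric coordinates of the origin in triangle $u$. Take $I=Z=r$ and
$$
P_{u,iz}=(\vec a_u)_z\left(1+\frac{\langle g_i,g_z\rangle}{\cos(\pi/r)}\right).
$$
This is a table because $\langle g_i,g_z\rangle\ge-\cos(\pi/r)$ and $\sum_z(\vec a_u)_zg_z=0$. Its nonnegative rank is at most $r$. The vectors $\vec a_u$ are the vertices of the $(r-3)$-dimensional polytope of probability vectors with barycenter $0$. Therefore $P$ has rank $r-2$.

Fix a user $u$ with vertex set $S$. Then
$$
\sum_{z\in S}P_{u,zz}=1+\frac1{\cos(\pi/r)}>2.
$$
In any NNM, $u$ thus puts positive weight on a stereotype $\vec s$ with $\sum_{z\in S}s_{zz}>2$. All three summands must be positive. Any user who puts positive weight on $\vec s$ therefore has all of $S$ among its vertices, and so equals $u$. Hence every user needs a separate stereotype. This completes the proof of Theorem 2. ∎

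## 4 Tables of low rank

At small rank, counting vertices gives only an exponential bound. A polynomial bound is obtained by first grouping similar users.

**Theorem 3.** *Every table of rank $\rho$ and nonnegative rank at most $r$ satisfies*
$$
D(P)\le(2r+1)(8r+2)^{\rho-1}\le(10r)^\rho .
$$

The proof is in appendix A. Our main result shows that the rank cannot be removed from the exponent.

**Theorem 4.** *Let $a\ge1$ and $I\ge(2^{105}a)^{123}$ be integers. There is an explicit table $P$ with $I$ binary items such that*
$$
\operatorname{rank}P\le(500a)^2,\qquad \operatorname{rank}_+P\le2I,
$$
*and every NNM with $|\vec p_u^{\,T}\vec E_{iz}-P_{u,iz}|\le I^{-1/5}$ for all $u,i,z$ has dimension greater than $I^a$.*

The constants are chosen to keep the proof short. We outline the argument here and prove the theorem in appendix B.

A user is a point $x$ of a cube of dimension $500a$. An item consists of a direction $y$ and a position $q$. The probability of a like is $\frac12(t-q)^2$, where $t$ is the rescaled projection of $x$ along $y$. A model must make this probability nearly zero at $q=t$ and of order $\theta^2$ at $q=t\pm\theta$. Since users are convex mixtures, each user has a single stereotype that shows this contrast on average over $y$.

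If there are few stereotypes, one of them does this for a large set of users. Most projections of a large set are essentially smooth. We show that a response bounded by $1$ can produce a contrast of only about $\theta^3$ against a smooth density, which is a contradiction.

To keep the nonnegative rank small, the number of directions must be a fixed power of $1/\theta$, independent of $a$. We achieve this with directions that satisfy no nontrivial short additive relations.

The example also shows that exactness cannot be dropped from Lemma 2 of [1]. The table has more than $2I$ rows. Let $B$ be the $2I\times2I$ identity matrix, and let $A^T$ be a nonnegative perturbation of $P$ with full column rank. This factorization meets the rank assumptions of the lemma and has arbitrarily small error. Yet no NNM of dimension at most $I^a$ achieves error $I^{-1/5}$.

## 5 Relation to quantum models

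A table with binary items has a *$d$-dimensional quantum model* if its like probabilities are $\operatorname{tr}(\sigma_uM_i)$, for density matrices $\sigma_u$ and operators $0\preceq M_i\preceq\mathbb 1$ on $\mathbb C^d$. The tables of Theorem 4 have such models with $d=500a+3$. Within this class, their exponent has the optimal order.

**Corollary 5.** *Let $d\ge503$ and $I\ge(2^{105}d)^{123}$. Among tables with $I$ binary items and a $d$-dimensional quantum model, the largest value of $D(P)$ lies between $I^{d/1002}$ and $I^{3d}$.*

The proof is in appendix D.

## 6 Related work

NNMs coincide with the *ontological factorizations* of Harrigan, Rudolph and Aaronson [3]. They stress that each measurement must be normalized separately, and they prove the bound $2^I$ quoted in the introduction. Our product tables are a direct extension of their example. Sikora, Varvitsiotis and Wei [6] use the same example for quantum models. Yianni and Shahandeh [7] identify the smallest ontological model with the smallest NMF. Their rescaling normalizes only the total over all measurements, which is weaker than the condition of [1, 3] used here.

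Gillis and Glineur [4] study the *restricted nonnegative rank*, in which the parts must lie in the linear span of the data. Such parts can always be normalized, so this quantity is an upper bound on $D(P)$. They bound it by face numbers of cyclic polytopes, and the upper bounds in Theorem 2 follow their approach. Theorem 3 cannot be obtained in this way. The slack matrix of a regular $n$-gon has rank $3$ and restricted nonnegative rank $n$, but nonnegative rank $O(\log n)$ [8]. Our proof combines a standard covering by homothets (cf. [9]) with the familiar view of an NMF as a sampling protocol [10].

The closest precursor of Theorem 4 comes from quantum foundations. Hardy [11] showed that no finite ontological model reproduces all statistics of a qubit. De Gois, Santos and Vieira [12] proved that a four-level system has no exact simulation with bounded classical communication, even with shared randomness. Castellano, Sekatski and Brunner [13] extended this to finite average message dimension.

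The idea of comparing the response at a zero of the table with the response near that zero, and of exploiting smoothness after averaging, is due to [12]. Their argument uses a continuum of measurements and applies to each nonnegative rank-one term regardless of scale. It therefore excludes a finite NMF as well, and does not separate the two kinds of model. Our argument uses the normalization and a sparse set of items, for which a small NMF exists.

Lemma 6 below is the classical moment inequality for sets with distinct $h$-fold sums, going back to Rudin [14], applied to the usual power-sum construction of such sets. Fourier estimates for the distribution of inner products over large sets also appear in the work of Hatami, Hosseini and Lovett [15].

## 7 Conclusion

For ranks at least three, the equivalence between NMF and NNMs in [1] extends, with polynomial loss in the worst case, exactly when $\min\{\rho,r-\rho\}$ is bounded. When $r-\rho$ is fixed, the exponent of the loss is $r-\rho+1$. When $\rho$ is fixed, the exponent lies between $c\sqrt\rho$ and $\rho$, and we have not determined its order. Corollary 5 shows that a sharper analysis of our example can improve the lower exponent only by a constant factor.

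## Appendix A. Proof of Theorem 3

Let $C$ be the convex hull of the rows of $P$, let $V$ be its affine hull, and put $d=\rho-1$ and $\varepsilon=1/(2r)$. The case $d=0$ is trivial, so assume $d\ge1$.

**Grouping the users.** We claim that $C$ is covered by at most $(2+4/\varepsilon)^d=(8r+2)^d$ sets of the form $(1-\varepsilon)\vec v+\varepsilon C$ with $\vec v\in V$.

By Fubini's theorem, the average of $\operatorname{vol}(C\cap(2\vec o-C))$ over $\vec o\in C$ is $2^{-d}\operatorname{vol}C$. So for some $\vec o\in C$, the symmetric body $C_0=(C-\vec o)\cap(\vec o-C)$ has volume at least $2^{-d}\operatorname{vol}C$.

Take a maximal family of disjoint sets $\vec x+\frac\varepsilon2C_0$ with $\vec x\in C$. They all lie in one translate of $(1+\varepsilon/2)C$. Comparing volumes shows that there are at most $(2+4/\varepsilon)^d$ of them. By maximality, the sets $\vec x+\varepsilon C_0$ cover $C$. Finally,
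$$
\vec x+\varepsilon C_0\subseteq(1-\varepsilon)\vec v+\varepsilon C\qquad\text{for }\ \vec v=\frac{\vec x-\varepsilon\vec o}{1-\varepsilon}\in V.
$$
This proves the claim.

**A model for one group.** It remains to find $2r+1$ stereotypes for the users with $P_u=(1-\varepsilon)\vec v+\varepsilon\vec c_u$, where $\vec v$ is fixed and $\vec c_u\in C$. Note that $\vec v$ may have negative entries. Define
$$
L_{iz}=(1-\varepsilon)(v_{iz})_+,\qquad R_u=P_u-L .
$$
In the columns where $v_{iz}\ge0$, the vector $R_u$ agrees with $\varepsilon\vec c_u$. In the other columns it agrees with $P_u$. Both $\varepsilon\vec c_u$ and $P_u$ lie in the cone generated by the at most $r$ parts of an NMF of $P$. Treating the two sets of columns separately gives a nonnegative factorization
$$
R_u=\sum_{j=1}^{J}\alpha_{uj}\vec\gamma_j,\qquad J\le2r .
$$
After discarding zero terms and rescaling, we may assume $\max_u\alpha_{uj}=1$ for every $j$.

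Write $|\vec w|_i=\sum_zw_{iz}$. Since $|\vec v|_i=1$, we have $|L|_i\ge1-\varepsilon>0$ and $|R_u|_i=1-|L|_i\le\varepsilon$. Each $\vec\gamma_j$ is entrywise at most some $R_u$, so $2r|\vec\gamma_j|_i\le1$. Hence the following vectors are profiles:
$$
(\vec s_0)_{iz}=\frac{L_{iz}}{|L|_i},\qquad
(\vec s_j)_{iz}=2r(\vec\gamma_j)_{iz}+\bigl(1-2r|\vec\gamma_j|_i\bigr)(\vec s_0)_{iz}.
$$
Let user $u$ put weight $\alpha_{uj}/(2r)$ on $\vec s_j$ for $j\ge1$. These weights add up to at most $1$, and the remainder goes to $\vec s_0$. The entry $iz$ of this mixture is
$$
R_{u,iz}+(1-|R_u|_i)(\vec s_0)_{iz}=R_{u,iz}+L_{iz}=P_{u,iz}.\qquad∎
$$

## Appendix B. Proof of Theorem 4

### B.1 The table

By Bertrand's postulate there is a prime $n$ with $\frac12I^{1/123}<n\le I^{1/123}$. Put
$$
h=5a,\qquad m=100h,\qquad N=n^2,\qquad \theta=n^{-11},\qquad M=n^{23}.
$$
The assumption on $I$ gives
$$
n\ge2^{101}h,\qquad n^{123}\le I\le n^{125},\qquad I^{-1/5}\le1/M. \tag{1}
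$$

Fix a basis of the field $\mathbb F_{n^{100}}$ over $\mathbb F_n$, and use it to write field elements as vectors in $\{0,\dots,n-1\}^{100}$. Define
$$
Y=\{(\alpha,\alpha^2,\dots,\alpha^h):\alpha\in\mathbb F_{n^{100}}\}\subseteq\{0,\dots,n-1\}^m .
$$
Then $|Y|=n^{100}$. For $x\in[0,1)^m$ and $y\in Y$, put
$$
t(x,y)=\frac14+\frac{\langle x,y\rangle}{N}.
$$
Since $m\le n/2$, we have $t(x,y)\in[\frac14,\frac34]$.

Let $\Gamma=\{0,\frac1M,\dots,\frac{M-1}M\}$. The users are the points $x\in\Gamma^m$, and the items are the pairs $(y,q)\in Y\times\Gamma$. User $x$ likes item $(y,q)$ with probability
$$
f(x,y,q)=\tfrac12\bigl(t(x,y)-q\bigr)^2. \tag{2}
$$
There are $n^{123}$ items, and we repeat one of them until there are exactly $I$.

The table has $2I$ columns, so its nonnegative rank is at most $2I$. Each column is a polynomial of degree at most two in $x$. So the rank is at most $\binom{m+2}2\le m^2=(500a)^2$.

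### B.2 Two lemmas

**Lemma 6.** *Let $\nu$ be a probability measure on $(\mathbb R/\mathbb Z)^m$ with density at most $\Lambda$, and put $\hat\nu(y)=\int\chi(-\langle\xi,y\rangle)\,d\nu(\xi)$. Then*
$$
\sum_{y\in Y}|\hat\nu(y)|^2\le h\Lambda^{1/h}.
$$

*Proof.* Suppose that two sums of $h$ elements of $Y$ are equal in $\mathbb Z^m$. Reducing modulo $n$, the two underlying multisets of field elements have the same first $h$ power sums. Since $n>h$, Newton's identities show that they have the same elementary symmetric functions. So the multisets are equal.

Let $T=\sum_y|\hat\nu(y)|^2$ and $\varphi(\xi)=\sum_y\hat\nu(y)\chi(\langle\xi,y\rangle)$. In the expansion of $\varphi^h$, each frequency arises from at most $h!$ ordered tuples. Parseval's identity and Cauchy–Schwarz give $\int|\varphi|^{2h}d\xi\le h!\,T^h$. By Hölder's inequality,
$$
T=\int\varphi\,d\nu\le\Bigl(\int|\varphi|^{2h}d\nu\Bigr)^{1/(2h)}\le(\Lambda\,h!)^{1/(2h)}\,T^{1/2}.
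$$
Hence $T\le(\Lambda\,h!)^{1/h}\le h\Lambda^{1/h}$. ∎

For a function $g$ of period $1$, define
$$
(Sg)(q)=\tfrac12\bigl(g(q+\theta)+g(q-\theta)\bigr).
$$

**Lemma 7.** *Let $g(q)=\sum_{|\ell|\le N}c_\ell\chi(\ell q)$ be real-valued, with $|c_\ell|\le1$ for all $\ell$. Then*
$$
\int_0^1\bigl(Sg-3|g|\bigr)_+\,dq\le1000N^5\theta^3.
$$

*Proof.* At every point, the integrand is at most
$$
|Sg-g|\le\sum_{|\ell|\le N}\bigl(1-\cos(2\pi\ell\theta)\bigr)\le4\pi^2N^3\theta^2. \tag{3}
$$
We show that it vanishes outside a small set. We may assume $g\ne0$. Then $|g(q)|=b\prod_j|\chi(q)-\zeta_j|$ for some $b>0$ and at most $2N$ complex numbers $\zeta_j$. Call $q$ *bad* if $|\chi(q)-\zeta_j|<4\pi N\theta$ for some $j$.

Replacing $q$ by $q\pm\theta$ moves $\chi(q)$ by at most $2\pi\theta$. If $q$ is not bad, it follows that
$$
|g(q\pm\theta)|\le\Bigl(1+\frac1{2N}\Bigr)^{2N}|g(q)|\le3|g(q)|,
$$
so the integrand vanishes at $q$.

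If $q$ and $q'$ are bad because of the same $j$, then $4\|q-q'\|\le|\chi(q)-\chi(q')|<8\pi N\theta$. So each $j$ accounts for a set of measure at most $4\pi N\theta$, and the bad set has measure at most $8\pi N^2\theta$. Together with (3) and $32\pi^3<1000$, this proves the lemma. ∎

### B.3 One stereotype serves many users

Suppose that an NNM of dimension $D\le I^a$ has entrywise error at most $I^{-1/5}$. By (1), $D\le n^{25h}$ and the error is at most $1/M$.

Let $p_j(x)$ be the weight that user $x$ puts on stereotype $j$. Let $E_j(y,q)\in[0,1]$ be the probability that this stereotype likes $(y,q)$. Extend these functions to all $x\in[0,1)^m$ and $q\in[0,1)$ by rounding the arguments down to the grid. Then extend $E_j$ periodically in $q$, and put
$$
G(x,y,q)=\sum_jp_j(x)E_j(y,q).
$$

Rounding changes $t$ by at most $1/(2M)$ and $q$ by at most $1/M$, so it changes (2) by at most $2/M$. Thus $|G-f|\le3/M$ for $q\in[0,1)$. For such $q$ and for $t\in[\frac14,\frac34]$, we have $\|t-q\|\le|t-q|\le3\|t-q\|$. Consequently, for all real $\tau$,
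$$
\tfrac12\|\tau\|^2-\tfrac3M\ \le\ G\bigl(x,y,t(x,y)+\tau\bigr)\ \le\ \tfrac92\|\tau\|^2+\tfrac3M. \tag{4}
$$

Let
$$
K(\tau)=\sum_{|\ell|<M}\Bigl(1-\frac{|\ell|}M\Bigr)\chi(\ell\tau)=\frac1M\Bigl(\frac{\sin\pi M\tau}{\sin\pi\tau}\Bigr)^2
$$
be the Fejér kernel. It is nonnegative, has integral $1$ over a period, and satisfies $K(\tau)\|\tau\|^2\le1/(4M)$. Using (4) and $\|\tau\pm\theta\|^2\ge\theta^2/2-\|\tau\|^2$, we obtain, with $t=t(x,y)$,
$$
\int_0^1(SK)(\tau)\,G(x,y,t+\tau)\,d\tau\ge\frac{\theta^2}4-\frac1{8M}-\frac3M,
$$
$$
\int_0^1K(\tau)\,G(x,y,t+\tau)\,d\tau\le\frac9{8M}+\frac3M .
$$

Let $\mathbb E_y$ denote the average over $Y$. Define the *contrast* of stereotype $j$ at $x$ by
$$
\Phi_j(x)=\mathbb E_y\int_0^1(SK-3K)\bigl(q-t(x,y)\bigr)\,E_j(y,q)\,dq .
$$
This is a continuous function of $x$. Since $\theta^2=n/M$, the two estimates give
$$
\sum_jp_j(x)\Phi_j(x)\ge\frac{n/4-16}M\qquad\text{for every }x\in[0,1)^m.
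$$
The weights $p_j(x)$ form a probability vector. Hence the $D$ sets $\{x:\Phi_j(x)\ge(n/4-16)/M\}$ cover $[0,1)^m$. Fix $j$ for which this set has volume at least $1/D$, and let $\mu$ be the uniform probability measure on it. The density of $\mu$ is at most $D$.

Define the smoothed projections
$$
H_y(q)=\int K\bigl(q-t(x,y)\bigr)\,d\mu(x)\ \ge0 .
$$
Averaging $\Phi_j$ over $\mu$ and using $0\le E_j\le1$ yields
$$
\frac{n/4-16}M\le\mathbb E_y\int_0^1\bigl(SH_y-3H_y\bigr)_+\,dq. \tag{5}
$$
We have now used both normalization conditions: $\sum_jp_j=1$ to select one stereotype, and $E_j\le1$ to obtain (5).

### B.4 Its contrast is too small

The function $H_y$ is a real trigonometric polynomial of degree less than $M$. Its $\ell$-th coefficient has modulus at most
$$
\Bigl|\int\chi\bigl(-\langle \ell x/N,\,y\rangle\bigr)\,d\mu(x)\Bigr|=|\hat\nu_\ell(y)|\le1,
$$
where $\nu_\ell$ is the distribution of $\ell x/N$ modulo $1$ for $x\sim\mu$. Write $H_y=g_y+w_y$, where $g_y$ contains the frequencies $|\ell|\le N$ and $w_y$ contains the others.

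For $|\lambda|\ge1$, the image of Lebesgue measure on $[0,1)$ under $\xi\mapsto\lambda\xi$ modulo $1$ has density at most $\lceil|\lambda|\rceil/|\lambda|\le2$. So for $|\ell|>N$, the measure $\nu_\ell$ has density at most $2^mD$. Parseval's identity, Lemma 6 and (1) give
$$
\mathbb E_y\int_0^1w_y^2\,dq\le\frac{2M\,h\,(2^mD)^{1/h}}{|Y|}\le2^{101}h\;n^{23+25-100}\le n^{-51}\le M^{-2}.
$$
By Cauchy–Schwarz, $\mathbb E_y\int_0^1|w_y|\,dq\le1/M$.

Since $H_y$ is nonnegative, $H_y\ge|g_y|-|w_y|$. Therefore
$$
(SH_y-3H_y)_+\le\bigl(Sg_y-3|g_y|\bigr)_++S|w_y|+3|w_y| .
$$
By Lemma 7, the right side of (5) is at most
$$
1000N^5\theta^3+\frac4M=\frac{1004}M .
$$
Thus $n/4-16\le1004$, which contradicts (1). ∎

## Appendix C. Proof of Theorem 1

The upper bound follows from Theorems 2 and 3.

For the lower bound, the product table with a single factor of size $\rho$ has $D(P)=\rho\ge3$. By decreasing $c$, we may therefore assume that $r$ exceeds any given absolute constant.

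**The case $\kappa=r-\rho+1$.** Here $r\ge2\kappa-1$. The product table with $\kappa$ factors from section 3 has rank $\rho$ and
$$
D(P)\ge\max\{\lfloor r/\kappa\rfloor^\kappa,\ 2^{\kappa-1}\}.
$$
For large $r$, the first term is at least $r^{\kappa/2}$ if $\kappa\le r^{1/3}$. Otherwise the second term is at least $r^{\sqrt\kappa}$.

**The case $\kappa=\rho$.** Put $I=\lfloor r/2\rfloor$, so that $I+1\ge\rho$. Every table with $I$ binary items has nonnegative rank at most $r$. The profiles on these items span a space of dimension $I+1$. Repeating items and adding users does not decrease $D(P)$. Hence it suffices to find a table with *at most* $I$ binary items, rank *at most* $\rho$, and $D(P)\ge r^{\sqrt\rho/2000}$. For large $r$ there are three ranges.

1. If $\rho\ge r^{1/100}$, take all deterministic users of $\rho-1$ binary items. Then $D(P)=2^{\rho-1}\ge r^{\sqrt\rho}$.

2. If $500^2\le\rho<r^{1/100}$, apply Theorem 4 with $a=\lfloor\sqrt\rho/500\rfloor\ge\sqrt\rho/1000$. Its hypothesis holds because $a\le r^{1/200}$. We get $D(P)>I^a\ge r^{a/2}\ge r^{\sqrt\rho/2000}$.

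3. If $3\le\rho<500^2$, we use a result of Fiorini, Rothvoß and Tiwary [8]: for every $I\ge3$, some convex $I$-gon has a slack matrix of nonnegative rank at least $\sqrt{2I}$. Let its vertices be the users and its edges the items. Take the slacks, scaled into $[0,1]$, as like probabilities. This table has rank $3$ and $D(P)\ge\sqrt{2I}\ge r^{1/4}\ge r^{\sqrt\rho/2000}$.

All tables used here have binary items. ∎

## Appendix D. Proof of Corollary 5

**Lower bound.** Take the table of appendix B with $a=\lfloor(d-3)/500\rfloor\ge d/1002$, so that $m+3\le d$. In $\mathbb R^{m+3}$, define
$$
\psi_x=\frac1{\sqrt2}\Bigl(1,\ \frac x{\sqrt m},\ \sqrt{1-\frac{\langle x,x\rangle}m},\ 0\Bigr),\qquad
\phi_{y,q}=\Bigl(\frac14-q,\ \frac{\sqrt m\,y}N,\ 0,\ \beta_{y,q}\Bigr).
$$
The vector $\psi_x$ has length $1$. The first $m+1$ coordinates of $\phi_{y,q}$ have squared length at most $9/16+m^2/n^2<1$. So we can choose $\beta_{y,q}$ to make $\phi_{y,q}$ a unit vector. Then $\langle\psi_x,\phi_{y,q}\rangle^2=f(x,y,q)$. The projectors onto these vectors form a quantum model, and Theorem 4 gives $D(P)>I^a$.

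**Upper bound.** Identify a profile with its vector of like probabilities in $[0,1]^I$. Since density matrices are mixtures of pure states, it suffices to cover the profiles of all pure states.

The unit sphere of $\mathbb C^d$ is covered by at most $(16I+1)^{2d}$ balls of radius $1/(8I)$. Within one ball, each probability $\langle\psi,M_i\psi\rangle$ varies by at most $1/(2I)$. The corresponding profiles therefore lie in a box inside $[0,1]^I$ with sides at most $1/(2I)$.

After exchanging like and dislike for some items, the lowest corner $\vec b$ of this box lies in $[0,\frac12]^I$. The box is then contained in the convex hull of the $I+1$ profiles $\vec b$ and $\vec b+\frac12\vec e_i$, where $\vec e_i$ are the standard basis vectors. Hence
$$
D(P)\le(I+1)(16I+1)^{2d}\le I^{3d}.\qquad∎
$$
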